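# Approximation Schemes for Geometric Dispersion in Polygons with Few Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $k$ points in a polygonal region so that their geodesic distances from one another, and optionally from the boundary, are as large as possible. Packing $k$ equal squares or disks of maximum size is a special case. Baur and Fekete proved that these problems have no polynomial-time approximation scheme unless P = NP, and gave a $\frac23$ approximation for one of them. We show that this obstruction disappears when the region has few holes. With $h$ holes, and for the Euclidean or any polygonal norm, all their max–min variants can be approximated within $1-\varepsilon$ in time $2^{\mathrm{poly}(1/\varepsilon)\sqrt{h+1}}$ times a polynomial in $k$ and the input size. In particular, simple polygons admit an efficient approximation scheme. Analogous results hold for covering the region by $k$ geodesic disks of minimum radius, and for packing $k$ congruent copies of a fixed convex polygon. For pure dispersion and for covering, the exponent $\sqrt h$ is optimal under the Exponential Time Hypothesis.

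**Key Words.** Dispersion, Packing, Geodesic $k$-center, Simple polygons, Approximation schemes, Treewidth.

## 1. Introduction: Dispersion Problems and Holes

In many problems of cutting and location, the number of objects is prescribed. An order asks for $k$ equal parts from a given sheet, or a plan asks for $k$ facilities in a given territory. The quantity to optimize is then a length: the size of the parts, or the distance between the facilities. A solution with slightly fewer than $k$ objects is infeasible.

Throughout, a *polygonal region* $P$ is a compact connected set bounded by $h+1$ disjoint simple closed polygons with $n$ rational vertices in total. Thus $P$ has $h$ holes, and it is *simple* if $h=0$. Lengths are measured in the Euclidean norm, or in a norm whose unit ball is a rational polygon, such as $L_1$ or $L_\infty$. The geodesic distance $d(p,q)$ is the length of a shortest path within $P$. We write $N$ for the bit length of the description of $P$ and the norm. For a fixed rational $\lambda\ge0$, consider the following problem.

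**DISP$_\lambda(k)$**
**Input:** A polygonal region $P$, an integer $k\ge2$.
**Task:** Find $k$ points of $P$ with $d(p,q)\ge s$ for any two of them and $d(p,\partial P)\ge\lambda s$ for each, where $s$ is as large as possible.

This contains the three problems of Baur and Fekete [5]. The case $\lambda=0$ is *pure dispersion*, and $\lambda=1$ is *dispersion with boundaries*. The case $\lambda=\frac12$ is *dispersional packing*, that is, packing $k$ equal balls of maximum size. For $\lambda\ge\frac12$, geodesic and straight-line distances give the same problem. We also treat the covering counterpart, known as the geodesic $k$-center problem.

**CENTER$(k)$**
**Input:** A polygonal region $P$, an integer $k\ge1$.
**Task:** Find $k$ points of $P$ such that every point of $P$ is within distance $s$ of one of them, where $s$ is as small as possible.

Baur and Fekete showed that none of their problems has a polynomial-time approximation scheme unless P = NP. For $\lambda=1$, the $L_\infty$ norm, and rectilinear regions, they achieved the factor $\frac23$ and ruled out factors above $\frac{13}{14}$. In the other cases they pointed to the greedy factor $\frac12$ of [19] and asked for improvements. Benkert et al. [6] later obtained $\frac23$ for packing disks in a rectangle with disk obstacles.

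The reduction in [5] uses many holes, and its authors conjectured that equal squares can be packed optimally into simple rectilinear polygons in polynomial time. Abrahamsen and Stade [1] proved that this problem is NP-hard. Their construction relies on long rows of squares and gives no constant gap in the size, so approximability in simple polygons remained open.

For CENTER$(k)$, Vigan [22] gave a 2-approximation and proved NP-hardness in regions with holes. In simple polygons the case $k=2$ can be solved exactly in polynomial time [18], but we know of no earlier factor below 2 for general $k$. When only a finite set of points is to be covered, there is no approximation scheme even in the plane without obstacles, unless P = NP [13].

More is known when the length is fixed and the *number* of objects is approximated. Hochbaum and Maass [15] gave an approximation scheme for packing unit squares, and Browne et al. [8] gave a near-linear one. Browne and Kasthurirangan [9] cover a simple polygon by at most nine times the optimal number of geodesic unit disks. Fox-Epstein et al. [14] have schemes for planar graphs that relax both the number and the distance. None of these methods preserves $k$.

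Our main result (Theorem 5) is that DISP$_\lambda(k)$ and CENTER$(k)$ can be approximated within $1-\varepsilon$ and $1+\varepsilon$, with exactly $k$ points, in time

$$2^{O(\varepsilon^{-4}\log(1/\varepsilon)\sqrt{h+1})}\,(N+k)^{O(1)}. \tag{1}$$

This is an efficient approximation scheme for simple polygons, and it remains polynomial for fixed $\varepsilon$ when $h=O(\log^2n)$. The algorithm lists its $k$ points. Its running time is polynomial in $k$, whereas the $\frac23$ algorithm of [5] is polynomial in $\log k$.

The proof has two parts. Far from the boundary, we rescale an optimal solution within each cell of a coarse grid. This separates the cells without losing any point. What remains is close to the boundary, and has small treewidth if there are few holes. There the difficulty is that a short path may wind around many vertices, and a small geodesic ball may contain many solution points. We construct a system of portals that estimates every short distance through a single portal, so that errors do not accumulate.

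Several tools are borrowed. Shrinking objects to gain structure appears, for example, in [2]. Bounding treewidth by the distance to a few faces goes back to Baker [4] and Demaine et al. [12]. Portals are familiar from Arora [3] and Thorup [21]. Our use of overlapping connected sets resembles the low-treewidth embeddings in [10] and [14], and dynamic programs on rounded distances appear in [16] and [17].

Section 2 shows which running times cannot be expected. Section 3 presents the approximation scheme and extends it to rotated shapes. Section 4 lists open questions.

## 2. Limits on Approximation Schemes

The Exponential Time Hypothesis (ETH) implies that neither INDEPENDENT SET nor DOMINATING SET can be solved in time $2^{o(\sqrt\nu)}$ on planar graphs with $\nu$ vertices [11, Chapter 14]. We transfer this bound by thickening a plane graph, as in [22].

**THEOREM 1.** *Assume ETH. No algorithm with running time $2^{o(\sqrt h)}(N+k)^{O(1)}$ approximates* DISP$_0(k)$ *within a constant factor above $\frac23$, or* CENTER$(k)$ *within a constant factor below $\frac43$.*

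PROOF. Let $G$ be a connected planar graph with $\nu$ vertices. Give each edge length 2, and attach to each vertex a pendant edge of length 1, ending in a *tip*. Let $\Gamma$ be the metric space of all points on all edges. The *star* of a vertex $v$ of $G$ consists of the points within distance 1 of $v$. The stars cover $\Gamma$.

Tips of distinct nonadjacent vertices are at least 6 apart. Points in the same star, or in stars of adjacent vertices, are at most 4 apart. So the optimal dispersion of $k$ points in $\Gamma$ is at least 6 if $G$ has an independent set of size $k$, and at most 4 otherwise.

A dominating set covers $\Gamma$ with radius 3. A point in the star of $v$ has distance at least 4 from the tip of every vertex that $v$ does not dominate. So the optimal covering radius is at most 3 if $G$ has a dominating set of size $k$, and at least 4 otherwise.

Now fix $\tau>0$. Draw $\Gamma$ with straight edges on a grid of polynomial size, and scale the drawing until all edges are shorter than 1. Bring each edge to its prescribed length, up to an error of $\tau/(4\nu)$, by inserting a zigzag in a small box that avoids the other edges. The boxes can have inverse polynomial size, so polynomially many bends suffice. Let $P$ be a narrow polygonal neighborhood of the drawing.

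Paths in $P$ gain on paths in the drawing only by cutting corners. Hence a width with polynomially many bits makes the total gain at most $\tau$, and puts all of $P$ within $\tau$ of the drawing. Both optima in $P$ then differ from those in $\Gamma$ by $O(\tau)$. There is one hole for each bounded face, so $h\le2\nu$. For small $\tau$, an algorithm as in the statement would contradict ETH. □

One may pad these regions to $2^{o(\sqrt\nu)}$ vertices without affecting the argument. For these two problems, $\log^2n$ is therefore the order of the number of holes up to which approximation schemes exist, assuming ETH.

Even without holes, the dependence on $1/\varepsilon$ cannot be polynomial in general. This follows from [1] and the description of critical sizes in [5].

**OBSERVATION 2.** *Unless P = NP, no algorithm approximates* DISP$_{1/2}(k)$ *in simple polygons under the $L_\infty$ norm within $1-\varepsilon$ in time $(N+k+1/\varepsilon)^{O(1)}$.*

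PROOF. By [1], it is NP-hard to decide whether $k$ squares of side 2 fit into a simple rectilinear polygon with polynomially bounded integer coordinates. The optimal side is determined by a horizontal or vertical chain of $j\le k$ squares between two integer grid lines, so it is a fraction with denominator $j$. If it is below 2, it is at most $2-1/k$. Any $\varepsilon<1/(2k)$ distinguishes the two cases. □

## 3. A $(1-\varepsilon)$ Approximation Algorithm

Assume that $1/\varepsilon$ is an integer and at least 40. "Polynomial" means polynomial in $N$, $k$, and $1/\varepsilon$. Constants may depend on $\lambda$. For CENTER$(k)$ we put $\lambda=0$.

The Euclidean norm can be replaced by a polygonal one at the cost of a factor $1+\varepsilon$, so we assume a polygonal norm. Geodesic distances between rational points are then rational and can be computed from the visibility graph. Take as a basis two vertices of the unit ball whose determinant is largest in absolute value. In these coordinates,

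$$\|x\|_\infty\le\|x\|\le2\|x\|_\infty .$$

The algorithm tests one trial value $s$ at a time, and we scale $P$ so that $s=1$. We use the following notation.

**DEFINITION 3.**

- The *feasible set* is $F=\{p\in P: d(p,\partial P)\ge\lambda\}$.
- The *fine grid* has spacing $\varepsilon$. The *cells* are the closed squares of a grid of spacing $10/\varepsilon$ whose lines belong to the fine grid.
- For a cell $Q$, the square $Q^t$ is obtained by moving each side outward by $t$ (inward if $t<0$). The cell is *deep* if $Q^{\lambda+5}\subseteq P$.
- Overlay $P$ with the fine grid, and triangulate the overlay without further vertices. *Triangle* always means a triangle of this triangulation. Each has diameter at most $2\varepsilon$, and each of its vertices lies on $\partial P$ or is a fine grid point.
- Every triangle has a rational *representative* point, chosen in $F$ if the triangle meets $F$. Distances between triangles are distances between their representatives.
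- A *site* is a triangle that meets $F$ and lies in a cell that is not deep. For CENTER$(k)$, a *client* is a triangle not contained in $Q^2$ for any deep $Q$. Every client is a site.
- A *packing pattern* for $Q$ is a largest set of fine grid points in $Q^{-5}$ with pairwise norm distances at least $1-3\varepsilon$.
- A *covering pattern* for $Q$ is a smallest set of fine grid points in $Q^5$ that has a point within norm distance $1+2\varepsilon$ of every fine grid point of $Q^2$.

The function $\delta$ in the algorithm is an estimate of $d$, supplied by Lemma 6.

**ALGORITHM 4.**
**Input:** A region $P$, scaled so that the trial value is 1, and an integer $k$.
**Output:** A set of $k$ points, or "reject."

1. Compute $F$. If a component of $F$ has width or height greater than $2k$, stop as follows. For DISP, return $k$ points of that component whose $x$-coordinates, or $y$-coordinates, differ pairwise by at least 1. For CENTER, reject.
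2. Put a packing pattern (for DISP) or a covering pattern (for CENTER) at every deep cell.
3. For DISP, find a largest set $S$ of sites with $\delta(u,v)\ge1-4\varepsilon$ for all distinct $u,v\in S$. For CENTER, find a smallest set $S$ of sites such that every client $v$ has some $u\in S$ with $\delta(u,v)\le1+18\varepsilon$.
4. Combine the patterns with the representatives of $S$. If there are at least $k$ points (for DISP) or at most $k$ points (for CENTER), remove or add points to obtain exactly $k$, and return them. Otherwise reject.

**THEOREM 5.** *Fix a rational $\lambda\ge0$. For a polygonal region with $h$ holes, under the Euclidean or a rational polygonal norm, one can compute a solution of* DISP$_\lambda(k)$ *of value at least $(1-\varepsilon)\mathrm{OPT}$, and a solution of* CENTER$(k)$ *of value at most $(1+\varepsilon)\mathrm{OPT}$, deterministically in time* (1).

Most of the work goes into the following lemma, which is proved in Sections 3.2–3.4.

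**LEMMA 6.** *Suppose that Algorithm 4 does not stop in Step 1. In polynomial time one can compute a symmetric function $\delta$ on pairs of sites, with values in $[0,\infty]$, such that:*

*(a) $\delta(u,v)\ge d(u,v)$ always, and $\delta(u,v)\le d(u,v)+16\varepsilon$ whenever $d(u,v)\le2$;*

*(b) Step 3 can be carried out exactly in time* (1).

### 3.1. Deep Cells

We first show that fixing the patterns costs no points.

**LEMMA 7.** *Suppose that $\delta$ satisfies Lemma 6(a). For* DISP$_\lambda(k)$*, Algorithm 4 rejects only if $\mathrm{OPT}<1$, and any returned solution has value at least $1-20\varepsilon$. For* CENTER$(k)$*, it rejects only if $\mathrm{OPT}>1$, and any returned solution has radius at most $1+20\varepsilon$.*

PROOF. A component as in Step 1 contains $k+1$ points whose $x$-coordinates, or $y$-coordinates, differ pairwise by more than 2. So that step is correct for both problems.

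For a deep cell $Q$, geodesic and norm distances agree on the convex set $Q^5\subseteq P$, and $Q\subseteq F$. Rounding a point to the fine grid moves it by at most $\varepsilon$ in the norm.

*Dispersion.* All returned points lie in $F$. Points of one pattern are at least $1-3\varepsilon$ apart, and they are at distance at least 5 from all other cells. Sites of $S$ are at least $1-20\varepsilon$ apart by Lemma 6(a). So a returned solution has the stated value.

Suppose that a set $S^*$ of $k$ points has value at least 1. For a deep cell $Q$, contract $S^*\cap Q$ toward the center of $Q$ by the factor $1-\varepsilon$. This maps $Q$ onto $Q^{-5}$. After rounding, the points are at least $1-3\varepsilon$ apart. Hence the packing pattern has at least $|S^*\cap Q|$ points.

Each point of $S^*$ outside the deep cells lies in a site. Choose one such site for each point. These sites are pairwise at least $1-4\varepsilon$ apart, so they are distinct and feasible in Step 3. Step 4 therefore has at least $k$ points.

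*Covering.* The pattern of a deep cell $Q$ covers all of $Q^2$ with radius $1+3\varepsilon$. Every other point of $P$ lies in a client, and so is within $1+20\varepsilon$ of a representative of $S$.

Suppose that a set $S^*$ of $k$ points covers $P$ with radius 1. The points of $S^*$ in the interior of a deep cell $Q$ cover $Q^{-2}$. Expand them about the center of $Q$ by the factor $1+\varepsilon$. This maps $Q$ onto $Q^5$, and $Q^{-2}$ onto $Q^{3-2\varepsilon}\supseteq Q^2$. After rounding, the points cover $Q^2$ with radius $1+2\varepsilon$. Hence the covering pattern has at most as many points as $S^*$ has in the interior of $Q$.

Each $Q^2$ is a union of fine squares, so a client $v$ has $L_\infty$ distance at least 2 from every deep cell. A point of $S^*$ that covers the representative of $v$ thus lies outside all deep cells. Any site $u$ containing that point satisfies $d(u,v)\le1+2\varepsilon$, and so $\delta(u,v)\le1+18\varepsilon$. Therefore $|S|$ is at most the number of points of $S^*$ outside the deep cells, and Step 4 has at most $k$ points. □

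### 3.2. The Graph of Triangles

Call a triangle *active* if it has a point within $L_\infty$ distance 3 of the representative of some site. Let $H$ be the graph on the active triangles in which two triangles are adjacent if they share a side. Draw each edge from centroid to centroid through the midpoint of the common side. This is a plane drawing in the interior of $P$.

For $\lambda>0$, the set $F$ arises from $P$ by removing the open $\lambda$-neighborhoods of its edges. So $F$ has polynomial complexity and can be computed in polynomial time. After Step 1 its components have width and height at most $2k$. Hence only polynomially many fine squares are within distance 4 of $F$, and only these need to be triangulated. Thus $H$ and the deep cells can be found in polynomial time, regardless of the extent of $P$.

For $A\subseteq P$, let $T(A)$ be the set of closed triangles that meet $A$.

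**OBSERVATION 8.** *If $A$ is connected and all triangles in $T(A)$ are active, then $T(A)$ induces a connected subgraph of $H$.*

Indeed, the triangles containing any one point of $A$ induce a connected subgraph. Different components of $T(A)$ would therefore split $A$ into disjoint relatively closed sets.

A face of a subgraph $K$ of $H$ is *marked* if it contains a component of $\partial P$. Let $\mu(K)$ be the number of marked faces. We have $1\le\mu(K)\le h+1$, and $\mu$ cannot increase on passing to a subgraph.

We use three known facts.

- A planar graph in which every vertex is within $r\ge1$ edges of one of $m$ given vertices has treewidth $O(r\sqrt m)$ [12].
- The treewidth of a connected plane graph exceeds that of its dual by at most one [7].
- For planar graphs, a tree decomposition of width within a constant factor of the optimum can be computed in polynomial time [20].

**LEMMA 9.** *Every connected subgraph $K$ of $H$ has treewidth $O(\varepsilon^{-2}\sqrt{\mu(K)})$.*

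PROOF. We first show that every vertex $v$ of an active triangle is joined to $\partial P$ by a path of $O(\varepsilon^{-2})$ triangle sides. We may assume that $v$ is a fine grid point in the interior of $P$. If a cell $Q$ contains a site, then $Q^{\lambda+5}$ meets both $P$ and its complement. Hence some fine square $\sigma$ within distance $O(1/\varepsilon)$ of $v$ meets $\partial P$.

Walk along the fine grid from $v$ to a corner of $\sigma$ and then around $\sigma$, stopping at the first contact with $\partial P$. Each of the $O(\varepsilon^{-2})$ steps is a triangle side. If there is no contact, then $\sigma$ contains a hole in its interior. All triangle vertices in $\sigma$ other than its corners then lie on holes, and some corner is joined to one of them by a side. This proves the claim.

We may assume that $K$ has an edge. Every face $f$ of $K$ has an edge on its boundary, and the triangle side crossed by that edge has an endpoint $v$ in $f$. Each triangle side crosses $K$ at most once. The path from $v$ to $\partial P$ therefore shows that, in the dual of $K$, the face $f$ is within $O(\varepsilon^{-2})$ edges of a marked face. The first two facts finish the proof. □

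**LEMMA 10.** *If $K$ is a connected subgraph of $H$ with $\mu(K)\ge3$, then one can find in polynomial time a set $B$ of $O(\varepsilon^{-2}\sqrt{\mu(K)})$ triangles such that every component $K'$ of $K-B$ satisfies $\mu(K')\le\mu(K)/2+1$.*

PROOF. Call a connected subgraph $K'$ of $K$ *heavy* if $\mu(K')>\mu(K)/2+1$. Suppose that $K_1$ and $K_2$ are disjoint and heavy. Each lies in a single face of the other. All remaining faces of $K_1$ and $K_2$ are pairwise disjoint, and each marked one contains a marked face of $K$. This gives the contradiction

$$\mu(K)\ge\mu(K_1)+\mu(K_2)-2>\mu(K).$$

Compute a tree decomposition of $K$ with the width bound of Lemma 9. The bags that meet a given heavy subgraph form a subtree, and we have just seen that these subtrees intersect pairwise. By the Helly property of subtrees, one bag meets all heavy subgraphs. We find a suitable $B$ by trying every bag. □

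Call a triangle *thin* if all three of its vertices lie on $\partial P$. We divide $H$ recursively into connected induced subgraphs, called *pieces*. The first pieces are the components of $H$. For a piece $K$ there are three cases.

1. If $\mu(K)\ge3$, let $B(K)$ be the set from Lemma 10.
2. If $\mu(K)\le2$ and $K$ has a cycle of thin triangles, let $B(K)$ consist of one triangle on that cycle.
3. Otherwise $K$ is *final*. Its thin triangles induce a forest.

In the first two cases, the components of $K-B(K)$ are the *children* of $K$.

In Case 2 all children are final. To see this, let $K_0$ be the subgraph induced by the thin triangles of $K$. Every face of $K_0$ contains a vertex of a thin triangle, so it is marked. Thus $K_0$ has at most $\mu(K)\le2$ faces, and hence only one cycle.

In Case 1 the quantity $\mu-2$ is at least halved on passing to a child, and $\mu(K)\le3(\mu(K)-2)$. Summing a geometric series, we obtain for every chain of nested nonfinal pieces

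$$\sum_K|B(K)|=O(\varepsilon^{-2}\sqrt{h+1}). \tag{2}$$

### 3.3. Portals

A *portal* $z$ is a triangle or a grid point, together with a *territory* $X_z$ that induces a connected subgraph of $H$. There are three kinds.

- **Grid portals.** Every fine grid point $z$ in the interior of $P$ whose incident triangles are all active is a portal. Consider the subgraph of $H$ induced by the triangles meeting $z+[-3,3]^2$. The territory $X_z$ is the component of this subgraph that contains the triangles at $z$.
- **Separator portals.** For every nonfinal piece $K$, each $z\in B(K)$ is a portal with $X_z=K$.
- **Tree portals.** In every final piece, root each tree of the forest of thin triangles, and process it from the top down. The root is a portal. Any other triangle becomes a portal if its distance from the lowest tree portal above it exceeds $5\varepsilon$. The territory $X_z$ consists of $z$ and those descendants $u$ for which the tree path from $z$ to $u$ contains at most $2/\varepsilon+2$ tree portals.

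Each triangle lies in the territories of $O(\varepsilon^{-2})$ grid portals and at most $2/\varepsilon+2$ tree portals.

For a site $u$, let $Z(u)$ be the set of portals $z$ with $u\in X_z$ and $d(u,z)\le3$. For $z\in Z(u)$, let $w(u,z)$ be $d(u,z)$ rounded up to a multiple of $\varepsilon$. Define

$$\delta(u,v)=\min\{\,w(u,z)+w(v,z): z\in Z(u)\cap Z(v)\,\},$$

where an empty minimum is $\infty$. All of this can be computed in polynomial time.

PROOF OF LEMMA 6(a). The triangle inequality gives $\delta\ge d$. Let $\gamma$ be a shortest path from $v$ to $u$, of length at most 2; we allow $u=v$. All triangles of $T(\gamma)$ are active, so $T(\gamma)$ is connected.

It suffices to find a portal $z$ with $u,v\in X_z$ that is within distance $7\varepsilon$ of a point of $\gamma$. For then $z\in Z(u)\cap Z(v)$, the detour through $z$ costs at most $14\varepsilon$, and rounding costs at most $2\varepsilon$.

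Suppose first that some triangle of $T(\gamma)$ is not thin. It has a vertex $z$ that is a fine grid point in the interior of $P$. This point is within $2\varepsilon$ of $\gamma$, and $\gamma\subseteq z+[-3,3]^2$. In particular, the triangles at $z$ are active. So $z$ is a grid portal, and $T(\gamma)\subseteq X_z$.

Now suppose that all triangles of $T(\gamma)$ are thin. Let $K$ be the smallest piece containing $T(\gamma)$. If $K$ is not final, then $T(\gamma)$ contains some $z\in B(K)$, since otherwise it would lie in a child. This separator portal is within $2\varepsilon$ of $\gamma$, and $u,v\in K=X_z$.

If $K$ is final, then $T(\gamma)$ is a subtree of one of the rooted trees. Let $a$ be its highest triangle, and let $z$ be the lowest tree portal at or above $a$. Then $d(z,a)\le5\varepsilon$, so $z$ is within $7\varepsilon$ of $\gamma$. It remains to show that $u,v\in X_z$.

Let $z_1,\dots,z_j$ be the tree portals on the path from $a$ down to $u$, in this order. They all lie in $T(\gamma)$. Choose a point $p_1$ of $\gamma$ in $z_1$. Given $p_i\in z_i$ with $i<j$, consider the part of $\gamma$ from $p_i$ to $u$. The triangles it meets form a subtree containing $z_i$ and $u$, so this part has a point $p_{i+1}$ in $z_{i+1}$. The points $p_1,\dots,p_j$ occur in order along $\gamma$, and

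$$d(p_i,p_{i+1})\ge d(z_i,z_{i+1})-4\varepsilon>\varepsilon .$$

Hence $j\le2/\varepsilon+1$. The tree path from $z$ to $u$ has no tree portals other than these and $z$, so $u\in X_z$. By symmetry, $v\in X_z$. □

**LEMMA 11.** *In polynomial time one can construct a tree, with a bag of $O(\varepsilon^{-4}\sqrt{h+1})$ portals at each node, such that the bags containing any given portal form a subtree, and every set $Z(u)$ is contained in a bag.*

PROOF. We first build a tree decomposition of $H$ that follows the pieces. A final piece has one of width $O(\varepsilon^{-2})$, by Lemma 9. For a nonfinal piece $K$, attach the decompositions of its children to a new root with an empty bag, and then add $B(K)$ to all these bags. Finally, join the decompositions of the components of $H$ at an empty root.

By (2), every bag has $O(\varepsilon^{-2}\sqrt{h+1})$ triangles. Moreover, triangles of a piece $K$ occur only in the subtree built for $K$.

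Now replace each bag by the set of portals whose territories meet it. Territories are connected, so each portal occupies a subtree. A bag that contained a site $u$ now contains $Z(u)$.

Each triangle of an old bag contributes $O(\varepsilon^{-2})$ grid and tree portals. A separator portal in $B(K)$ can occur only in the subtree built for $K$. The pieces whose subtrees contain a given node form a chain, so (2) bounds the number of separator portals at that node. □

### 3.4. Dynamic Programming

PROOF OF LEMMA 6(b). Root the tree of Lemma 11, and attach for each site $u$ a new leaf with bag $Z(u)$ to a node whose bag contains $Z(u)$. By duplicating nodes and adding empty leaves, we may assume that every inner node has two children. Write $B_t$ for the bag at $t$, and $V_t$ for the set of sites whose leaves are at or below $t$. For a set $S$ of sites and a portal $z$, put

$$m_S(z)=\min\{w(u,z):u\in S,\ z\in Z(u)\}\in\{0,\varepsilon,\dots,3,\infty\}.$$

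The *profile* of $S\subseteq V_t$ is the restriction of $m_S$ to $B_t$. There are at most $(3/\varepsilon+2)^{|B_t|}$ profiles.

Let $t$ have children $t_1,t_2$, and write $S=S_1\cup S_2$ with $S_i\subseteq V_{t_i}$. Since each portal occupies a subtree, the following hold.

(i) If $u\in V_{t_1}$ and $v\in V_{t_2}$, then $Z(u)\cap Z(v)\subseteq B_t$.

(ii) If $u\in V_{t_i}$, then $Z(u)\cap B_t\subseteq B_{t_i}$.

By (ii), $m_{S_i}$ is infinite on $B_t\setminus B_{t_i}$. So the profiles at the children determine $m_{S_1}$, $m_{S_2}$, and $m_S=\min(m_{S_1},m_{S_2})$ on $B_t$.

*Dispersion.* For each profile at $t$, store a largest set $S\subseteq V_t$ with that profile whose pairwise $\delta$-distances are at least $1-4\varepsilon$. By (i), the union of feasible sets $S_1,S_2$ is feasible exactly when

$$m_{S_1}(z)+m_{S_2}(z)\ge1-4\varepsilon\qquad\text{for all }z\in B_t.$$

We therefore fill the table at $t$ by trying all pairs of child profiles. The answer is the largest set stored at the root.

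*Covering.* A table entry is indexed by a profile and by a function $a:B_t\to\{0,\varepsilon,\dots,3,\infty\}$, which stands for the centers outside $V_t$. We put $a=\infty$ outside $B_t$. The entry stores a smallest $S\subseteq V_t$ with that profile such that every client $v\in V_t$ has a portal $z\in Z(v)$ with

$$w(v,z)+\min(m_S(z),a(z))\le1+18\varepsilon .$$

Let $a_1$ equal $\min(a,m_{S_2})$ on $B_t\cap B_{t_1}$, and $\infty$ elsewhere. By (i) and (ii), the condition holds for the clients in $V_{t_1}$ exactly when $S_1$ satisfies it at $t_1$ with $a_1$. The same is true with the children exchanged. So each entry is again found by trying all pairs of child profiles. The answer is the smallest set stored at the root with $a=\infty$.

In both cases the leaves are immediate, and each node takes $(1/\varepsilon)^{O(\varepsilon^{-4}\sqrt{h+1})}$ operations of polynomial cost. This gives (1). □

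PROOF OF THEOREM 5. The region contains a square of side $2^{-\mathrm{poly}(N)}$ and has geodesic diameter at most $2^{\mathrm{poly}(N)}$. So both optima lie between $2^{-\mathrm{poly}(N)}/k$ and $2^{\mathrm{poly}(N)}$. Run Algorithm 4 for the polynomially many powers of $1+\varepsilon$ that span this range, and keep the best solution returned.

By Lemma 7, its value is at least $(1-20\varepsilon)(1+\varepsilon)^{-1}\mathrm{OPT}$ for dispersion, and at most $(1+20\varepsilon)(1+\varepsilon)\mathrm{OPT}$ for covering. Dividing $\varepsilon$ by a constant gives the stated factors, and also absorbs the replacement of the Euclidean norm.

All cells are translates of each other by fine grid vectors, so one pattern serves for all of them. It is found by trying all subsets of $O(\varepsilon^{-4})$ grid points. Lemma 6 bounds the time for Step 3, and everything else is polynomial. □

### 3.5. Other Shapes

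The method also applies to objects that are not balls of a norm, and that may be rotated.

**THEOREM 12.** *Fix a convex polygon $C$ with rational vertices. Let $\mathrm{OPT}$ be the largest $s$ such that $k$ rotated and translated copies of $sC$ can be packed into a given region with $h$ holes. A packing of $k$ copies with $s\ge(1-\varepsilon)\mathrm{OPT}$ can be computed in time $2^{O(\varepsilon^{-5}\sqrt{h+1})}(N+k)^{O(1)}$.*

PROOF. Constants may now depend on $C$. Assume that $C$ lies in the Euclidean unit disk and contains the concentric disk of radius $r>0$. As before, it suffices to test the trial value 1.

Choose $O(1/\varepsilon)$ rational rotations such that every rotation is within angle $r\varepsilon$ of one of them. Let $C_1,C_2,\dots$ be the corresponding images of $(1-\varepsilon)C$. The $r\varepsilon$-neighborhood of $(1-\varepsilon)C$ lies in $C$, so every copy of $C$ contains a translate of some $C_i$.

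Let $F_i=\{x:x+C_i\subseteq P\}$. If a component of some $F_i$ has width or height greater than $2k$, then $k$ translates fit along it. Otherwise put $F=\bigcup_iF_i$, and define deep cells (with $\lambda=0$), sites, and $H$ as before. The graph $H$ has polynomial size, and the proof of Lemma 9 applies unchanged.

Take a grid whose spacing is $\Theta(\varepsilon)$, is at most $r\varepsilon/2$, and is the reciprocal of an integer. A *candidate* is a set $x+(1-\varepsilon)^2C_i\subseteq P$ with $x$ on this grid. Every translate of $(1-\varepsilon)C_i$ in $P$ contains a candidate. Call a candidate *outer* if all its points are within $L_\infty$ distance 2 of the representative of one site.

For each deep cell $Q$, take a largest packing of candidates in $Q^{-4}$, found by enumeration among $O(\varepsilon^{-5})$ candidates. Add a largest packing of outer candidates. Outer candidates miss all these squares $Q^{-4}$, so the union is a packing of copies of $(1-\varepsilon)^3C$.

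Suppose that $k$ copies of $C$ fit. Then so do $k$ translates $x+C_i$. Contract those with $x$ in a deep cell $Q$ toward its center by the factor $1-\varepsilon$. They become interior-disjoint translates of the sets $(1-\varepsilon)C_i$ inside $Q^{-4}$, and each contains a candidate. Each of the other translates contains an outer candidate. So our packing has at least $k$ members.

It remains to find a largest packing of outer candidates. The triangles met by an outer candidate are active, and they are connected by Observation 8. Overlapping candidates meet a common triangle, and each triangle meets $O(\varepsilon^{-3})$ candidates. In a tree decomposition of $H$ from Lemma 9, replace each triangle by the outer candidates meeting it. This gives a tree decomposition of their overlap graph, of width $O(\varepsilon^{-5}\sqrt{h+1})$. The standard dynamic program for a maximum independent set [11, Chapter 7] finishes the proof. □

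## 4. Conclusions

Geometric dispersion and geodesic $k$-center have efficient approximation schemes in simple polygons, and polynomial-time approximation schemes in regions with $O(\log^2n)$ holes. In particular, although the packing conjecture of [5] fails unless P = NP, it holds in an approximate form: whenever $k$ squares fit into a simple polygon, $k$ slightly smaller ones can be placed in time polynomial in $N$ and $k$.

Several questions remain. We have proved the exponent $\sqrt h$ optimal only for pure dispersion and covering. The dependence on $\varepsilon$ in (1) is probably far from the best possible. Our results also do not determine the best constant factors when the number of holes is unrestricted.

Finally, $k$ may be exponential in $N$. Most points then lie in deep cells or in long corridors without nearby vertices. Deep cells already share a single pattern, and we expect that corridors can be described compactly as well.

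**CONJECTURE 13.** *Theorem 5 holds with $\log k$ in place of $k$ in the running time, if the solution may be described implicitly.*
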